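# Connected Components of the Space of Orthogonal Convolutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal convolutions preserve gradient norms, but they form a disconnected space. Li et al. [1] counted its components in 1-D, gave a lower bound of $2(n+1)^2$ for $2\times2$ kernels with $n$ channels, and showed that one component with $2n$ channels represents every kernel of their parameterization, BCOP. We strengthen both the count and the remedy. We find the exact number of components for $2\times K$, $3\times K$ and $2\times2\times K$ kernels: there is one for each value of the determinant. The same classification holds for every 2-D kernel size once auxiliary channels are added. In high dimension it fails by an exponential margin. For every sufficiently large fixed dimension and every fixed kernel size $K\ge2$, there are $2^{\Theta(n^2)}$ components as $n$ runs over multiples of 7. Even so, in every dimension one component with $2n$ channels represents all orthogonal convolutions with $n$ channels at the same kernel size, and $2n$ is optimal.

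## 1 Introduction

A network built from orthogonal layers and norm-preserving activations has a known Lipschitz bound and does not attenuate gradients. Training it means optimizing over orthogonal kernels of a fixed size. A continuous trajectory stays in the connected component where it starts, so it matters how many components there are and what a single one can express.

Li et al. [1] raised both questions. Their count is exact in 1-D, but in 2-D it is a lower bound for one kernel size. Their channel doubling theorem covers the kernels of the Block Convolution Orthogonal Parameterization (BCOP), which are products of two-tap factors. Factorization arguments do not reach further, because some $3\times3$ orthogonal kernels have no such factorization [2, 3, 4].

In this work, we study the whole space without factoring its elements. We deform kernels along curves that decrease an energy, and obtain exact counts for several shapes, including $3\times3$. We also construct high-dimensional kernels that have no deformations other than channel rotations. From these we obtain a lower bound of $2^{\Omega(n^2)}$ components, which matches the general upper bound for real algebraic sets. Finally, we extend channel doubling to all orthogonal convolutions.

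## 2 Background

### 2.1 Kernels as Matrix Polynomials

Fix a shape $\mathbf K=(K_1,\dots,K_d)$ and put $a_k=K_k-1$. A real matrix Laurent polynomial in $z_1,\dots,z_d$ is **admissible** if, for each $k$, its exponents of $z_k$ lie in $[0,a_k]$. We write $A^*(z)=A(z_1^{-1},\dots,z_d^{-1})^T$. The space of orthogonal convolutions is
$$\mathcal X_{\mathbf K}(n)=\{A\text{ admissible of size }n\times n:\ A^*A=I\}.$$
We call its elements kernels. Block convolution is multiplication of polynomials. The space is compact and algebraic, so its connected components are path connected. We denote their number by $c_{\mathbf K}(n)$.

### 2.2 The Determinant

The determinant of a kernel is an invertible Laurent polynomial of modulus one on the torus. Hence it equals $\pm z_1^{p_1}\cdots z_d^{p_d}$ with $0\le p_k\le a_kn$. It is constant on components, and diagonal kernels attain every value. Therefore
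$$c_{\mathbf K}(n)\ \ge\ D_{\mathbf K}(n):=2\prod_{k=1}^d(a_kn+1).$$
Theorem 1 of [1] states that equality holds for $d=1$. Equivalently, 1-D kernels with the same determinant are connected.

Call a kernel **separable** if it is a product $A_1(z_1)\cdots A_d(z_d)$ of 1-D kernels. Separable kernels with the same determinant are connected: insert constant reflections to move the sign into the first factor, and deform each factor separately.

## 3 Orthogonal Convolution Kernels

### 3.1 Topology in Low Dimension

Our first result shows that the bound in Theorem 2 of [1] is exact and extends it to larger kernels.

**Theorem 1 (Exact Number of Components).** *Let $\mathbf K=(K_1,K_2)$ with $\min(K_1,K_2)\le3$, or let $\mathbf K=(2,2,K)$. Then $c_{\mathbf K}(n)=D_{\mathbf K}(n)$ for all $n$. In particular, there are $2(n+1)^2$ components for $2\times2$ kernels and $2(2n+1)^2$ for $3\times3$ kernels.*

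The idea is to minimize an energy over a component and show that the minimizer is built from 1-D kernels (Appendix A). For larger 2-D kernels, we store the internal state of the filter in auxiliary channels (Appendix B).

**Theorem 2 (All 2-D Sizes with Auxiliary Channels).** *Let $\mathbf K=(K_1,K_2)$ and $r\ge(\min(K_1,K_2)-1)n$. For $A,B\in\mathcal X_{\mathbf K}(n)$, the kernels $A\oplus I_r$ and $B\oplus I_r$ lie in the same component of $\mathcal X_{\mathbf K}(n+r)$ if and only if $\det A=\det B$.*

### 3.2 Topology in High Dimension

These results suggest that the count grows like $n^d$. In general it grows much faster.

**Theorem 3 (Exponentially Many Components).** *There are absolute constants $d_0,n_0,\gamma>0$ such that, for $\mathbf K=(K,\dots,K)$ with $K\ge2$ and $d\ge d_0$, and every $n\ge n_0$ divisible by 7,*
$$2^{\gamma n^2}\ \le\ c_{\mathbf K}(n)\ \le\ 3^{K^dn^2}.$$
*Moreover, $c_{\mathbf K}(n)>D_{\mathbf K}(n)$ whenever $K\ge2$, $d\ge7$ and $n\ge7$.*

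The proof (Appendices C and D) starts from a rigid $7\times7$ kernel. If two copies share variables and act on orthogonal subspaces, those subspaces remain orthogonal under every deformation. This lets us encode a fixed system of matrix equations with $2^{\Omega(n^2)}$ isolated solutions.

The substitution $z_k=z^{(2K)^{k-1}}$ leaves the orthogonality equations unchanged, since it is injective on differences of admissible exponents. The same growth therefore occurs for 1-D or 2-D convolutions whose taps are restricted to a suitable fixed sparse set.

### 3.3 Doubling the Channel Size

Following [1], a kernel $A'$ **represents** an $n$-channel kernel $A$ if $A'(\mathbf x)_{1:n}=A(\mathbf x_{1:n})$ for all inputs $\mathbf x$.

**Theorem 4 (Optimal Doubling for All Kernels).** *For every shape $\mathbf K$, one component of $\mathcal X_{\mathbf K}(2n)$ represents every element of $\mathcal X_{\mathbf K}(n)$. For $K\times K$ kernels, this component contains the BCOP kernels with rank-$n$ projectors and a constant factor of determinant 1. If some $K_k\ge2$, then $2n$ cannot be replaced by a smaller number.*

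Theorem 3 of [1] assumes that $A$ is a BCOP kernel and produces a BCOP kernel. Here $A$ is arbitrary, and its representative lies in the component of BCOP but need not factor. The proof is in Appendix E.

## 4 Related Work

**Parameterizations.** Su et al. [5] identify orthogonal convolutions with paraunitary systems and parameterize the separable ones. Boissin et al. [6] extend BCOP to strides and groups and discuss its incompleteness. Non-factorable kernels were constructed in [2, 3], and later in quantum signal processing [4].

**Connectedness.** The closest work is [1]. In 1-D, the exponent of the determinant is the index of a quantum walk [7]. Kiani et al. [8] observe that complex unitary convolutions are connected when the filter covers the whole image. We know of no earlier exact count for the 2-D and 3-D shapes in Theorem 1, and no earlier superpolynomial lower bound for a fixed shape.

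**Techniques.** Appendix A adapts the energy flow on loop groups [9]. Appendix B uses a state space construction in the manner of Kummert [10]. Appendix C starts from the classical weighing matrix of order 7 and weight 4 (see [11]). Appendix D uses the weights of Strassen's degeneration of matrix multiplication [12], and the von Staudt–von Neumann encoding of matrices by subspaces, as developed with adjoints by Herrmann and Ziegler [13]. The path in Appendix E is the rotation from Whitehead's lemma, shifted to fit the kernel support.

## 5 Conclusion and Future Work

The determinant classifies components for the common small kernel shapes, but in high dimension it misses almost all of them. Doubling the channels removes the resulting restriction on expressiveness in every dimension.

We have not determined the 2-D count without auxiliary channels when both sides are at least 4. Our constant $d_0$ is large and unoptimized, and we do not know whether exponential growth already occurs for full 3-D kernels.

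## References

[1] Q. Li, S. Haque, C. Anil, J. Lucas, R. Grosse, J.-H. Jacobsen. Preventing gradient attenuation in Lipschitz constrained convolutional networks. NeurIPS, 2019.

[2] S. Venkataraman, B. Levy. State space representations of 2-D FIR lossless transfer matrices. IEEE Trans. Circuits Syst. II, 1994.

[3] H. Park. Parametrized family of 2-D non-factorable FIR lossless systems and Gröbner bases. Multidim. Syst. Signal Process., 2001.

[4] B. Németh, B. Kövér, B. Kulcsár, R. Miklósi, A. Gilyén. On variants of multivariate quantum signal processing and their characterizations. arXiv:2312.09072.

[5] J. Su, W. Byeon, F. Huang. Scaling-up diverse orthogonal convolutional networks with a paraunitary framework. arXiv:2106.09121.

[6] T. Boissin et al. An adaptive orthogonal convolution scheme for efficient and flexible CNN architectures. ICML, 2025.

[7] D. Gross, V. Nesme, H. Vogts, R. Werner. Index theory of one dimensional quantum walks and cellular automata. Commun. Math. Phys., 2012.

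[8] B. Kiani, R. Balestriero, Y. LeCun, S. Lloyd. projUNN: efficient method for training deep networks with unitary matrices. arXiv:2203.05483.

[9] A. Pressley, G. Segal. *Loop Groups*. Oxford, 1986.

[10] A. Kummert. Synthesis of two-dimensional lossless m-ports with prescribed scattering matrix. Circuits Syst. Signal Process., 1989.

[11] J. McKee, C. Smyth. Integer symmetric matrices having all their eigenvalues in the interval $[-2,2]$. J. Algebra, 2007.

[12] V. Strassen. Relative bilinear complexity and matrix multiplication. J. Reine Angew. Math., 1987.

[13] C. Herrmann, M. Ziegler. Computational complexity of quantum satisfiability. arXiv:1004.1696.

[14] P. Halmos. Shifts on Hilbert spaces. J. Reine Angew. Math., 1961.

[15] J. Milnor. On the Betti numbers of real varieties. Proc. Amer. Math. Soc., 1964.

## A Exact Number of Components

Write $w$ for the variable along the side of arbitrary length, $b$ for its degree bound, and $z$ for the other variables. We grade monomials by a **weight**. In 2-D, $z^j$ has weight $j-1$. In 3-D we use two gradings, in which $z_1^iz_2^j$ has weight $i+j-1$ and $i-j$ respectively.

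In each grading, a kernel splits as $A=A_-+A_0+A_+$ with weights $-1,0,1$. Each of $A_\pm$ is a single monomial in $z$ times a matrix polynomial in $w$. Define
$$\partial A=A_+-A_-,\qquad \partial_w=w\frac{d}{dw},\qquad \mathcal E(A)=\langle\partial A,\partial_wA\rangle,$$
using the Frobenius inner product on coefficients.

Let $P_\pm(w)$ and $Q_\pm(w)$ be the orthogonal projectors onto the ranges of $A_\pm$ and $A_\pm^*$ at generic points of the unit circle. They are real rational functions bounded on the circle, so they have no poles there. Put $L=P_+-P_-$ and $M=Q_+-Q_-$.

**Lemma A.1 (Hidden Symmetry).** *We have $P_+P_-=Q_+Q_-=0$ and $2\partial A=LA+AM$.*

*Proof.* The parts of weights 2 and 1 in $A^*A=AA^*=I$ give
$$A_-^*A_+=A_+A_-^*=0,\qquad A_-^*A_0+A_0^*A_+=0,\qquad A_0A_-^*+A_+A_0^*=0.$$
The first equations give the orthogonality claims and $LA_\pm=A_\pm M=\pm A_\pm$. The second gives $P_-A_0(I-Q_+)=0$, and the adjoint of the third gives $(I-P_-)A_0Q_+=0$. Thus $P_-A_0=A_0Q_+$. Symmetrically, $P_+A_0=A_0Q_-$. Hence $LA_0+A_0M=0$. ∎

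**Lemma A.2 (Energy Descent).** *There is a smooth curve $U_s(w)AV_s(w)$ in $\mathcal X_{\mathbf K}(n)$, equal to $A$ at $s=0$, along which $\mathcal E$ has negative derivative at $s=0$ unless $L$ and $M$ are constant. Every constant symmetric matrix that commutes with $L$ commutes with $U_s$, and likewise for $M$ and $V_s$.*

*Proof.* Consider the Banach algebra of absolutely convergent Fourier series in $w$ with real matrix coefficients. Each element is uniquely $g+X$, where $X^*=-X$ and $g$ has no negative powers and a symmetric constant term. The inverse function theorem, applied to $e^ge^X$ and to $e^Xe^g$, gives smooth factorizations for small $s$:
$$e^{sL}=G_sU_s,\qquad e^{sM}=V_sH_s.$$
Here $U_s,V_s$ are unitary on the circle, and $G_s^{\pm1},H_s^{\pm1}$ have no negative powers. The construction restricts to the commutant of a constant symmetric matrix, which proves the last claim.

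By the proof of Lemma A.1,
$$A^{(s)}:=e^{sL}Ae^{sM}=e^{-2s}A_-+A_0+e^{2s}A_+.$$
So $U_sAV_s=G_s^{-1}A^{(s)}H_s^{-1}$ has no negative powers of $w$. Its adjoint is its inverse $H_s(A^{(-s)})^*G_s$, which has no powers below $-b$. Hence $U_sAV_s$ is admissible.

Write $L=\sum_k L_kw^k$. The derivative of $U_s$ at zero is $X=-\sum_k\operatorname{sgn}(k)L_kw^k$. Since $X$ is skew and independent of $z$, the derivative of $\mathcal E$ in the direction $XA$ is
$$\langle\partial A,(\partial_wX)A\rangle=-\sum_k|k|\langle T_k,L_k\rangle,\qquad T=A_+A_+^*-A_-A_-^*.$$
Douglas's formula, which follows by expanding in monomials, gives
$$\sum_k|k|\langle T_k,L_k\rangle=\iint\frac{\operatorname{Tr}\big[(T(w)-T(v))(L(w)-L(v))\big]}{|w-v|^2}$$
for normalized measure on the circle.

Almost everywhere, $L=\operatorname{sign}T$. Diagonalizing $T(w)$ and using $\|L(v)\|\le1$ shows that $\operatorname{Tr}[T(w)(L(w)-L(v))]\ge0$. Equality requires $L(v)=L(w)$ on the range of $L(w)$. The same holds with $v,w$ exchanged. Thus the integrand is nonnegative and vanishes only if $L(v)=L(w)$.

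The contribution of $V_s$ is treated in the same way, using $M=\operatorname{sign}(A_+^*A_+-A_-^*A_-)$. ∎

*Proof of Theorem 1.* By Section 2.2, it suffices to find a separable kernel in each component. Let $A$ minimize $\mathcal E$ on the component, using the first grading in 3-D. By Lemma A.2, $L$ and $M$ are constant.

**Case 1: 2-D.** The eigenvalues $p$ of $L$ and $q$ of $M$ lie in $\{0,\pm1\}$. By Lemma A.1, the block of $A$ between their eigenspaces has weight $(p+q)/2$. It vanishes unless $p=q=0$ or $p,q\in\{\pm1\}$. For $2\times K$ kernels, the eigenvalue $1$ does not occur. The $1\times K$ case is already 1-D.

**Case 2: 3-D.** Keep these constant $L,M$. Let $\mathcal Y$ be the compact set of kernels in the component that satisfy $2\partial A=LA+AM$. For $A\in\mathcal Y$, the coefficient $B$ of $z_1$ or of $z_2$ satisfies $LB=-BM$. Hence $L$ commutes with $BB^*$, and $M$ commutes with $B^*B$.

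The matrices $L',M'$ of the second grading therefore commute with $L,M$ respectively, and the corresponding curve of Lemma A.2 stays in $\mathcal Y$. At a minimizer of the second energy on $\mathcal Y$, both $L'$ and $M'$ are constant.

The block between joint eigenspaces $(p,p')$ and $(q,q')$ now vanishes unless
$$(p+q,p'+q')\in\{(\pm2,0),(0,\pm2)\}.$$
So each of the labels $(\pm1,0)$ and $(0,\pm1)$ is paired only with itself, and $(0,0)$ does not occur. Each of $\pm(1,1)$ is paired with each of $\pm(1,-1)$, in both directions.

**Conclusion.** In both cases the permitted pairs form a disjoint union of complete bipartite graphs. Up to constant orthogonal factors, $A$ is a direct sum of blocks
$$\operatorname{diag}(z^{\mu_i})\,C(w)\,\operatorname{diag}(z^{\nu_j}),$$
where $C$ is a 1-D kernel and *every* monomial $z^{\mu_i+\nu_j}$ is admissible. By Theorem 1 of [1], each $C$ can be deformed to a diagonal kernel. The resulting kernel is separable. ∎

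## B Auxiliary Channels in 2-D

*Proof of Theorem 2.* Equal determinants are clearly necessary. Let $A(z,w)$ have degree bounds $a\le b$ and determinant $\pm z^pw^{p'}$, so $p\le an\le r$. It suffices to connect $A\oplus I_p$ to a separable kernel. We may assume $a\ge1$.

**Step 1: State space.** For $|w|=1$, let $\mathcal K_w=H^2\ominus A(\cdot,w)H^2$, where $H^2$ is the $\mathbb C^n$-valued Hardy space in $z$. Its dimension is $p$, the number of zeros of the determinant. Since $z^aA^*$ is polynomial in $z$, the space $\mathcal K_w$ consists of polynomials of degree less than $a$.

Identify these polynomials with $\mathbb C^{na}$. The projector onto $\mathcal K_w$ is $\Pi=I-TT^*$, where $T$ is multiplication by $A$ modulo $z^a$. Thus $\Pi(w)$ has real coefficients and exponents in $[-b,b]$.

In the Hardy space in $w$ with coefficients in $\mathbb R^{na}$, let $\mathcal M=\{f:\Pi f=f\}$. The Beurling–Lax theorem [14] says that a closed shift-invariant subspace has the form $VH^2$. The columns of $V$ are an orthonormal basis of $\mathcal M\ominus w\mathcal M$, and $V^*V=I$.

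For constant $\xi$ and $k>b$, we have $\Pi w^k\xi\in w\mathcal M$. Hence $V$ is a polynomial of degree at most $b$. Also $w^b\Pi\xi\in\mathcal M$, so $VV^*=\Pi$ and $V$ has $p$ columns.

**Step 2: Realization.** We have the orthogonal decompositions $A\mathbb C^n\oplus\mathcal K_w=\mathbb C^n\oplus z\mathcal K_w$. So the equation $Au+Vf=y+zVg$ defines a unitary map $\Gamma(w):(u,f)\mapsto(y,g)$.

Let $S$ be the backward shift in $z$, and let subscripts denote coefficients of $z$. Then
$$\Gamma=\begin{pmatrix}A_0&V_0\\B&N\end{pmatrix},$$
and for $j\ge0$,
$$N^j=V^*S^jV,\quad N^jB=V^*S^{j+1}A,\quad V_0N^j=V_j,\quad V_0N^jB=A_{j+1}.\tag{1}$$
The columns of $S^jV$ and $S^{j+1}A$ lie in $\mathcal M$, so the matrices in (1) have no negative powers of $w$. Their degrees are at most $b$, because $V^*$ has no positive powers. Also $N^a=0$.

**Step 3: Path.** Let $c^2+s^2=1$. Given $(u,v)\in\mathbb C^n\oplus\mathbb C^p$, solve
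$$f=czg+sv,\qquad (y,g)=\Gamma(u,f),$$
and output $(y,\,cv-szg)$. This map preserves norms on the torus, since $|f|^2+|cv-szg|^2=|g|^2+|v|^2$. Explicitly,
$$g=\sum_{j=0}^{a-1}(czN)^j(Bu+sNv),\qquad y=A_0u+czV_0g+sV_0v,$$
so it is admissible by (1). At $(c,s)=(1,0)$ it is $A\oplus I_p$. At $(c,s)=(0,1)$ it is the separable kernel $\operatorname{diag}(I,-zI)\Gamma(w)$. ∎

## C Rigid Kernels

We use a standard consequence of the implicit function theorem. Suppose a compact Lie group acts linearly on a real algebraic set. If every solution of the linearized equations at a point is tangent to its orbit, then that orbit is open and closed in the set.

For kernels $A,B$ of the same shape, possibly with different channel sizes, define
$$\mathcal T(A,B)=\{Y:\ Y\text{ and }BY^*A\text{ are admissible}\}.$$
We call $BY^*A$ the **partner** of $Y$. The pair $(A,B)$ is **rigid** if every element of $\mathcal T(A,B)$ has the form $AS+S'B$ with $S,S'$ constant. Taking partners shows that rigidity is symmetric in $A,B$.

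**Lemma C.1 (Rigid Orbits).** *Let $A=\bigoplus_i A_i$, with repetitions allowed, and suppose all pairs $(A_i,A_j)$ are rigid. Then $O(n)AO(n)$ is open and closed in $\mathcal X_{\mathbf K}(n)$.*

*Proof.* The conditions defining $\mathcal T(A,A)$ separate by blocks, so $(A,A)$ is rigid. The linearized orthogonality equation is $AY^*A=-Y$. Writing $Y=AS+S'A$, we get
$$2Y=Y-AY^*A=A(S-S^T)+(S'-S'^T)A,$$
which is tangent to the orbit. ∎

### C.1 A Rigid Kernel in Seven Variables

For $i\in\mathbb Z_7$, let $N_i=i+\{0,1,2,4\}$. Define $W$ by $W_{ii}=-\frac12$, by $W_{ij}=\frac12$ for the other $j\in N_i$, and by zero elsewhere. This matrix is orthogonal. The supports of any two rows meet in exactly two places, and the same holds for columns. Define
$$R(x)=\operatorname{diag}\Big(\prod_{k\in N_i}x_k\Big)\;W\;\operatorname{diag}(x_j^{-1}).$$
It is a kernel of size 2 in each of seven variables, and it is homogeneous of degree 3.

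**Lemma C.2 (Rigidity of $R$).** *The pairs $(R,R)$, $(R,1)$ and $(1,1)$ are rigid.*

*Proof.* The pair $(1,1)$ is immediate.

For $(R,1)$, expand a column vector in terms $\operatorname{diag}(\prod_{k\in N_i}x_k)\,x^{-\tau}\eta$, with $\tau\in\mathbb Z^7$ and $\eta$ constant. Both admissibility conditions apply to each term separately. For a nonzero term, they say that $\tau$ is the indicator of a set $T$ with
$$\operatorname{supp}(W^T\eta)\subseteq T\subseteq N_i\quad\text{whenever }\eta_i\ne0.$$
If $|T|=1$, the term is a multiple of a column of $R$. If $|T|\ge2$, at most two $\eta_i$ are nonzero. Two is impossible, since $W^T\eta$ would be nonzero on the symmetric difference of their sets $N_i$. So only one is nonzero, $T=N_i$, and the term is constant.

For $(R,R)$, expand likewise in terms $\operatorname{diag}(\prod_{k\in N_i}x_k)\,x^\delta Y\operatorname{diag}(x_j^{-1})$ with $Y$ constant. The partner has the same form, with $-\delta$ and $Y'=WY^TW$. For a nonzero term, neither $\delta$ nor $-\delta$ has an entry below $-1$. Hence $\delta=1_P-1_Q$ for disjoint sets $P,Q$. Admissibility says:

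- Row $i$ of $Y$ vanishes unless $Q\subseteq N_i$ and $|P\cap N_i|\le1$.
- If $P\cap N_i=\{p\}$, the row is supported in $\{p\}$.
- If $P\cap N_i=\varnothing$, the row is supported in $(N_i\setminus Q)\cup P$.

The same holds for $Y'$ with $P,Q$ exchanged. Moreover,
$$YW^T=WY'^T,\qquad W^TY=Y'^TW.\tag{2}$$
In particular, each row of $Y$ is a combination of those rows of $W$ at whose indices $Y'$ has a nonzero row, and conversely. By symmetry, assume $|P|\ge|Q|$.

On the support of $W$, write $Y_{ij}=y_{ij}W_{ij}$ and $Y'_{ij}=y'_{ij}W_{ij}$. Suppose $N_i\cap N_{i'}=\{j,j'\}$. If column $j$ of $Y$ and column $j'$ of $Y'$ vanish wherever $W$ does, then (2) gives
$$y_{ij}-y_{i'j}=y'_{ij'}-y'_{i'j'}.\tag{3}$$

**Case 1: $\delta=0$.** Both (3) and its analogue for rows hold everywhere. Let $\sigma=y-y'$. Adding (3) to its version with $j,j'$ exchanged gives $\sigma_{ij}+\sigma_{ij'}=\sigma_{i'j}+\sigma_{i'j'}$. The row equations give $\sigma_{ij}+\sigma_{i'j}=\sigma_{ij'}+\sigma_{i'j'}$. Hence $\sigma_{ij}=\sigma_{i'j'}$.

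This identifies position $(0,1)$ with $(6,0)$, and position $(0,0)$ with $(6,1)$, $(5,2)$ and $(3,4)$. Translates of these identifications connect all 28 positions, so $\sigma$ is constant. The diagonal of (2) then gives $\sigma=0$.

By (3), $\phi(i,i')=y_{ij}-y_{i'j}$ does not depend on the common column $j$. Its cyclic sum vanishes on any three rows that share a column. For each pair of rows, exactly one third row fails to share a column with both. Given such an exceptional triple, any fourth row therefore forms three non-exceptional triples with its pairs, and the cyclic sum vanishes again. Thus $y_{ij}=\alpha_i+\beta_j$, and
$$Y=DW+WD'\quad\text{with }D,D'\text{ diagonal}.\tag{4}$$

**Case 2: $|P|\ge2$.** At most two rows of $Y'$ are nonzero. No nonzero combination of two rows of $W$ is supported in a single column. So a nonzero row $i$ of $Y$ has $P\cap N_i=\varnothing$, and there is at most one such $i$.

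A nonzero row $i'$ of $Y'$ is then a multiple of row $i$ of $W$, so $N_i\subseteq(N_{i'}\setminus P)\cup Q$. Comparing sizes gives equality and $\delta=1_{N_{i'}}-1_{N_i}$. This determines $i'$. The term is a multiple of $E_{ii'}R$, where $E_{ii'}$ is a matrix unit.

In the remaining cases $P=\{p\}$. Call the four rows with $p\in N_i$ *inner* and the others *outer*. Each column $k\ne p$ meets two inner rows, and this matches the six such columns with the six pairs of inner rows.

**Case 3: $Q=\{q\}$.** Row $i$ of $Y$ has the form $\sum_h c_hW_{hp}W_{h,\cdot}$, summed over inner $h$. Its entry in the column matched with $\{h,h'\}$ is $\pm(c_h-c_{h'})/4$.

Suppose this row is nonzero and outer. It vanishes at $q\in N_i$ and at the two columns $k,k'\notin N_i\cup\{p\}$. The pairs matched with $k,k'$ are disjoint, since otherwise an inner row would meet $N_i$ only once. The pair matched with $q$ links them, so all $c_h$ are equal.

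Thus $Y$ is supported in column $p$. Symmetrically, $Y'$ is supported in column $q$. By (2), the term is a multiple of $RE_{qp}$.

**Case 4: $Q=\varnothing$.** Equation (3) holds for $j,j'\ne p$. In these columns, $y$ vanishes on inner rows and $y'$ vanishes on outer rows. Applying (3) to the two outer rows of column $j$ shows that $y$ takes a common value $\beta_j$ on them.

Applying (3) to an outer row and an inner row $i'$ gives $y'_{i'j'}=-\beta_j$ for all distinct $j,j'\in N_{i'}\setminus\{p\}$. These sets have three elements and meet pairwise, so all $\beta_j$ equal one number $\beta$. For inner $i,i'$, equation (2) now reads
$$Y_{ip}W_{i'p}=-\beta\,(I_{ii'}-W_{ip}W_{i'p}).$$
The left side has rank at most 1, and the right side has rank 3 unless $\beta=0$. Hence $Y'=0$ and $Y=0$. ∎

### C.2 Copies That Share Variables

**Lemma C.3 (Substitution).** *Let $(A,B)$ be a rigid pair of size 2 in each variable. Suppose $A,B$ are homogeneous and $|\deg A-\deg B|\ne1$. Replace each $z_k$ by $u_k=\prod_{x\in S_k}x^a$, where $a\ge1$ and the $S_k$ are disjoint nonempty sets of variables. The resulting pair is rigid for kernel size $a+1$, also in the presence of unused variables.*

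*Proof.* An element of $\mathcal T$ cannot depend on an unused variable, since its partner would have a negative exponent. Split the remaining exponents into cosets of the lattice generated by the exponents of the $u_k$. Admissibility applies to each part separately.

Write one part as $\omega Y(u)$, where $\omega$ is the smallest admissible monomial in its coset. If $\omega$ does not involve $S_k$, then $Y$ and its partner may have $u_k$-exponents 0 and 1. If $\omega$ involves $S_k$, then $Y$ has only the exponent 0 and its partner has only the exponent 1.

So if $\omega\ne1$, both $Y$ and some $z_kY$ lie in the original space $\mathcal T(A,B)$. Elements of that space have homogeneous parts only in degrees $\deg A$ and $\deg B$, which forces $Y=0$. If $\omega=1$, the original rigidity applies. ∎

**Lemma C.4 (Two Linked Copies).** *Let $x,y,t$ be disjoint 7-tuples of variables. Put $G=R((xt)^a)$ and $G'=R((yt)^a)$, with products and powers taken coordinatewise. For kernel size $a+1$, every direct sum of copies of $G$, $G'$ and $1$ has an open and closed orbit.*

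*Proof.* By Lemmas C.1–C.3, it remains to show that $(G,G')$ is rigid for $a=1$. Let $Y\in\mathcal T(G,G')$.

Use only the degree bounds in $x$, and treat the other variables as coefficients after substituting $x/t$ for $x$. Rigidity of $(R,1)$ gives $Y=Y_0+GY_1$, with $Y_0,Y_1$ independent of $x$. These two terms have different degrees in $x$, so we can repeat the argument in $y$ for each of them. We obtain
$$Y=S_0+GS_1+S_2G'+GS_3G',\qquad G'Y^*G=G'S_0^*G+G'S_1^*+S_2^*G+S_3^*,$$
where the $S_i$ are Laurent polynomials in $t$. The terms have distinct bidegrees in $(x,y)$, so each is admissible.

Separate the monomials in $(x,y)$ in each entry of $GS_3G'$. This shows that
$$(S_3)_{ji'}\prod_{k\in N_i\setminus\{j\}}t_k\prod_{k\in N_{i'}\setminus\{j'\}}t_k$$
is admissible whenever $j\in N_i$ and $j'\in N_{i'}$. Fix $j,i'$ and choose $k\in N_{i'}\setminus\{j\}$. As $i,j'$ vary, the two products contribute both $t_k^0$ and $t_k^2$. Hence $S_3=0$, and in the same way $S_0=0$.

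For each $k$, every row and every column of $R$ has a nonzero entry free of the $k$th variable. Separating monomials again shows that none of $S_1,S_1^*,S_2,S_2^*$ has negative exponents. So $S_1,S_2$ are constant. ∎

## D Exponentially Many Components

A **resolution** is a finite family of mutually orthogonal symmetric projectors with sum $I$. A **projector system** has finitely many resolutions as unknowns, and finitely many relations $PP'=0$ between their members. We also consider systems of polynomial equations in matrices and their transposes.

A system of either kind can be solved in any dimension. A solution is **isolated** if every nearby solution is orthogonally conjugate to it. Nonconjugate isolated solutions lie in different components of the solution set.

The proof of Theorem 3 has four steps:

1. Find one matrix system with $2^{\Omega(m^2)}$ isolated solutions in dimension $m$.
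2. Convert it into a projector system.
3. Reduce the number of resolutions to two.
4. Encode two resolutions in a kernel.

### D.1 A System with Many Isolated Solutions

**Lemma D.1 (Quadratic Exponent).** *There is a fixed matrix system with integer coefficients that has at least $2^{m^2/4}$ nonconjugate isolated real solutions in every odd dimension $m=2\ell+1\ge3$.*

*Proof.* Index coordinates by $-\ell,\dots,\ell$. Put $q=10^{-3}$ and $\lambda=q^{-16\ell^2}$. We first write equations, independent of $\ell$, that locally determine some parameter matrices.

**Basis.** Impose
$$\Delta=\Delta^T,\quad \Delta S-S\Delta=S,\quad SS^TS=S,\quad E=E^T=E^2,\quad \Delta E=0.$$
One solution is $\Delta=\operatorname{diag}(i)$, the shift $Se_i=e_{i+1}$ with $Se_\ell=0$, and $E=e_0e_0^T$. It is isolated. Indeed, diagonalize a nearby $\Delta$. The commutator equation makes $S$ a weighted shift and makes consecutive eigenvalues differ by 1. The weights are near 1, hence equal to 1. The last equations fix $E$ and the eigenvalue 0. Only scalars commute with both $\Delta$ and $S$.

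**Parameters.** Given an invertible diagonal matrix $D'$, the equations
$$D\Delta=\Delta D,\qquad DE=E,\qquad DS=SDD'$$
determine the diagonal matrix with entries $d_0=1$ and $d_{i+1}=d_id'_i$. Given such a $D$, the scalar matrix $Z=d_\ell I$ is determined by commuting with $\Delta,S$ and satisfying $(Z-D)(I-S^TS)=0$.

Using these two constructions and products, we obtain in turn
$$D_1=\operatorname{diag}(q^{-2i}),\quad D_2=\operatorname{diag}(q^{-i^2}),\quad \lambda I,\quad \Lambda=\operatorname{diag}(\lambda^{2i}),\quad \lambda^{2\ell+1}I.$$
Inverses are defined by their usual equations. Next,
$$C=C^T,\qquad ECE=E,\qquad CS=D_1CS^TS$$
determine $C_{ik}=q^{-2ik}$. Let $Q=D_2C$, so that $Q_{ik}=q^{-i^2-2ik}$.

**Main equation.** Add one unknown $X$ and the equation
$$X^2+\lambda^{-2\ell-1}\big(\Lambda X\Lambda+\Lambda^{-1}X\Lambda^{-1}\big)=Q.\tag{5}$$
It suffices to find $2^{m^2/4}$ isolated real roots of (5) with the parameters fixed.

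The linear term multiplies $X_{ik}$ by a positive number $\theta_{ik}$. This number is at most $2/\lambda$ on the hexagon $\mathcal H=\{(i,k):|i+k|\le\ell\}$, and at least $\lambda$ off it.

On $\mathcal H$, substitute $X_{ik}=q^{k^2+2ik}\xi_{ik}$ and divide equation $(i,k)$ by $Q_{ik}$. Off $\mathcal H$, substitute $X_{ik}=\lambda^{-1/2}\xi_{ik}$ and divide by $\theta_{ik}\lambda^{-1/2}$. If $(i,k),(i,j),(j,k)\in\mathcal H$, the product $\xi_{ij}\xi_{jk}$ now has coefficient $q^{(i+j+k)^2}$. Thus (5) becomes $F^0+F^1=0$, where
$$F^0_{ik}=\begin{cases}\xi_{ij}\xi_{jk}-1\ \text{ with }j=-i-k,&(i,k)\in\mathcal H,\\ \xi_{ik},&(i,k)\notin\mathcal H.\end{cases}$$
Each component of $F^1$ has degree at most 2. Since $|k^2+2ik|\le3\ell^2$, the absolute values of its coefficients sum to at most
$$2\sum_{r\ge1}q^{r^2}+(m+2)\,q^{-6\ell^2}\lambda^{-1/2}\le4q.$$

The $3\ell^2+3\ell+1$ index triples with $i+j+k=0$ form $\ell^2+\ell+1$ classes under cyclic rotation. For each class choose a sign, and give it to $\xi_{ij},\xi_{jk},\xi_{ki}$. Set $\xi=0$ off $\mathcal H$. Each choice is a root of $F^0$.

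Up to permutations and signs, the Jacobian $J$ at such a root has diagonal blocks $1$, $2$ and $\left(\begin{smallmatrix}1&1&0\\0&1&1\\1&0&1\end{smallmatrix}\right)$. Hence $\|J^{-1}\|_\infty\le3/2$. On the sup-norm ball of radius $0.1$ about the root, the map
$$\xi\mapsto\xi-J^{-1}(F^0+F^1)(\xi)$$
has Lipschitz constant at most $\frac32(0.2+8.8q)<\frac12$. It moves the center by at most $6q$. So it has a unique fixed point in the ball, and that point is interior. The balls are disjoint, and there are $2^{\ell^2+\ell+1}\ge2^{m^2/4}$ of them. ∎

### D.2 From Matrix Equations to Projectors

Say that a projector system **simulates** another system **with factor $c$** if each solution of the latter in dimension $m$ gives a solution of the former in dimension $cm$. We require that isolated solutions stay isolated and that nonconjugate solutions stay nonconjugate.

**Lemma D.2 (Subspace Encoding).** *Every matrix system with integer coefficients is simulated with factor 3 by a projector system. All ranks in the resulting solutions are multiples of $m$.*

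*Proof.* The encoding is classical (see [13]). We check that it preserves isolation.

By adding unknowns for intermediate expressions, assume that each equation has one of the forms $Z=X+Y$, $Z=YX$ or $Z=-X^T$. Include symbols $I,0,J$ and the equations $0+0=0$, $J=-I^T$ and $I+J=0$. Also include $XI=IX=X$ for every symbol $X$.

A subspace $L$ is the same as a resolution $(L,L^\perp)$, and inclusions and complements are expressed by orthogonality relations. To impose $L=L_1+L_2$, require only $L\supseteq L_1,L_2$. Near a solution where equality holds, equality persists: $\dim L$ is locally constant and $\dim(L_1+L_2)$ cannot drop. Intersections are handled dually. We can therefore impose, locally, any identity built from sums, intersections and complements.

Write $\mathbb R^{3m}=H_1\oplus H_2\oplus H_3$, with inclusions $\iota_a$. For each symbol $X$ and $a\ne b$, let
$$G_{ab}(X)=\{\iota_ah-\iota_bXh:h\in\mathbb R^m\}.$$
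For each equation and each ordering $a,b,c$ of $1,2,3$, impose the corresponding identity:
$$\begin{aligned}
G_{ac}(YX)&=(G_{ab}(X)+G_{bc}(Y))\cap H_b^\perp,\\
G_{ab}(X+Y)&=\big[((G_{ab}(X)+H_c)\cap(G_{ac}(Y)+H_b))+G_{cb}(I)\big]\cap H_c^\perp,\\
G_{ba}(-X^T)&=G_{ab}(X)^\perp\cap H_c^\perp.
\end{aligned}$$
Every subexpression has dimension $m$ or $2m$.

Consider a nearby solution, rotated so that the $H_a$ are standard. Each $G_{ab}(X)$ is the graph of a matrix $X_{ab}$ near $X$. The first identity says $(YX)_{ac}=Y_{bc}X_{ab}$, and in particular $I_{ba}=I_{ab}^{-1}$. The second then gives $(X+Y)_{ab}=X_{ab}+Y_{ab}$. The third gives $(-X^T)_{ba}=-X_{ab}^T$.

The equations for $J$ now show that each $I_{ab}$ is orthogonal. After small rotations within the $H_a$, all $I_{ab}$ are the identity. Then $X_{ab}$ is independent of $a,b$, and we have a nearby solution of the matrix system. This proves that isolation is preserved.

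Finally, an orthogonal map preserving all $H_a$ and $G_{ab}(I)$ has the form $I_3\otimes O$. So nonconjugacy is preserved. ∎

### D.3 Reduction to Two Resolutions

**Lemma D.3 (Merging Resolutions).** *A projector system with $s\ge3$ resolutions is simulated with factor 7 by one with $s-1$ resolutions. If all original ranks are multiples of 7, so are the new ones.*

*Proof.* Let the resolutions be $(P^h_\alpha)_\alpha$ for $1\le h\le s$. On $\mathbb R^7$, let $E_i$ project onto the $i$th basis vector and $F_j$ onto the $j$th column of $W$. Define the following resolutions.

- The *row resolution* consists of $E_6\otimes P^1_\alpha$, $E_0\otimes P^3_\alpha$ and the five remaining $E_i\otimes I$.
- The *column resolution* consists of $F_0\otimes P^1_\alpha$, $F_1\otimes P^2_\alpha$ and the five remaining $F_j\otimes I$.
- For each $h\ge4$, take the projectors $E_0\otimes P^h_\alpha$ together with $(I-E_0)\otimes I$.

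Impose four kinds of relations.

1. Members in row $i$ and column $j$ are orthogonal when $W_{ij}=0$.
2. The member $\alpha$ in row 6 is orthogonal to each member $\alpha'\ne\alpha$ in column 0.
3. For $h\ge4$, each $E_0\otimes P^h_\alpha$ is orthogonal to all rows $i\ne0$.
4. Each original relation is imposed between corresponding members of different new resolutions.

The fourth kind expresses exactly the original relations, because $W_{00},W_{01},W_{60},W_{61}$ are nonzero.

In a nearby solution, sum the members of each row and of each column. The change of basis between the two resulting decompositions is an orthogonal matrix near $W\otimes I$, with the same zero blocks. Case 1 of Lemma C.2 applies entry by entry in the second tensor factor. By (4), every first-order deformation of $W\otimes I$ has the form $D(W\otimes I)+(W\otimes I)D'$ with $D,D'$ block diagonal. As in Lemma C.1, these can be taken skew, so the orbit under block diagonal rotations is open.

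After a small rotation, the summed projectors are therefore $E_i\otimes I$ and $F_j\otimes I$. Relation 2 identifies the two copies of $P^1$, and relation 3 places the other resolutions in row 0. Relation 4 then gives a nearby solution of the original system. Thus isolation is preserved.

The support graph of $W$ is connected, so a map commuting with all $E_i\otimes I$ and $F_j\otimes I$ has the form $I_7\otimes O$. Thus nonconjugacy is preserved. ∎

### D.4 From Projectors to Kernels

**Lemma D.4 (Kernel Encoding).** *For every projector system with two resolutions, each having at least two members, there is a $d_0$ with the following property. Let $d\ge d_0$ and $\mathbf K=(K,\dots,K)$ with $K\ge2$. Each solution $\pi$ in dimension $n$ with all ranks divisible by 7 gives a kernel $A_\pi\in\mathcal X_{\mathbf K}(n)$. Solutions in different components give kernels in different components.*

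*Proof.* Say that two members $\alpha\ne\beta$ *conflict*, written $\alpha\sim\beta$, if they belong to the same resolution or appear together in a relation. Introduce a 7-tuple of variables $x^\alpha$ for each member, and a 7-tuple $t^{\alpha\beta}=t^{\beta\alpha}$ for each conflict. Let $d_0$ be the total number of variables. With $a=K-1$, put
$$G_\alpha=R\Big(\big(x^\alpha\textstyle\prod_{\beta\sim\alpha}t^{\alpha\beta}\big)^a\Big)W^T.$$
This equals $I$ when all its variables are 1, and it vanishes when $x^\alpha=0$.

Given $\pi=(P_\alpha)$, choose isometries $V_\alpha$ with $V_\alpha V_\alpha^T=P_\alpha$. Since the ranks are divisible by 7, we can form $B_\alpha=V_\alpha(G_\alpha\otimes I)V_\alpha^T$. Define
$$A_\pi=\Big(\sum_{\alpha\text{ in the first resolution}}B_\alpha\Big)\Big(\sum_{\beta\text{ in the second resolution}}B_\beta\Big).$$
Both factors are unitary on the torus. A product $B_\alpha B_\beta$ vanishes if $\alpha\sim\beta$, and otherwise its two factors use disjoint variables. So $A_\pi$ is admissible.

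For any kernel $A$, define
$$\Phi_\alpha(A)=I-A|_{x^\alpha=0}\,A(\mathbf 1)^T,$$
where all variables outside $x^\alpha$ are set to 1. The map $\Phi$ is continuous and $\Phi(A_\pi)=\pi$.

Fix a conflict $\alpha\sim\beta$, and set all variables except $x^\alpha,x^\beta,t^{\alpha\beta}$ to 1. Since $P_\alpha P_\beta=0$, the restriction of $A_\pi$ lies in an orbit covered by Lemma C.4. That orbit is open and closed. So for every $A$ in the component of $A_\pi$, the restriction of $A$ has the form
$$U\big((G_\alpha\otimes I)\oplus(G_\beta\otimes I)\oplus I\big)U',$$
with $U,U'$ constant orthogonal matrices and the same multiplicities.

Hence $\Phi_\alpha(A)$ and $\Phi_\beta(A)$ are mutually orthogonal projectors with the same ranks as $P_\alpha$ and $P_\beta$. The ranks in each resolution sum to $n$, so $\Phi(A)$ solves the system. Therefore $\Phi$ maps the component of $A_\pi$ into the component of $\pi$. ∎

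*Proof of Theorem 3.* Apply Lemma D.2, and then Lemma D.3 repeatedly, to the system of Lemma D.1. We obtain a fixed system with two resolutions and an absolute integer $c$. For each odd multiple $m$ of 7, it has at least $2^{m^2/4}$ nonconjugate isolated solutions in dimension $cm$, with all ranks divisible by 7.

Given a large multiple $n$ of 7, choose the largest such $m$ with $cm\le n$. Then $m\ge n/c-14$. Extend each solution by adding the projector onto $n-cm$ new coordinates to both resolutions. Require the new member of the first resolution to be orthogonal to all old members of the second. In nearby solutions the two new members then coincide, so isolation is preserved. Lemma D.4 gives
$$c_{\mathbf K}(n)\ge2^{(n/c-14)^2/4}.$$

For the upper bound, Milnor [15] shows that a real algebraic set in $\mathbb R^N$ defined by equations of degree at most 2 has at most $2\cdot3^{N-1}$ components. Here $N=K^dn^2$.

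Finally, let $d,n\ge7$. By Lemmas C.1–C.3, the orbit of $R(x^{K-1})\oplus I_{n-7}$ is open and closed. Every kernel in it has a coefficient with singular value $1/2$, so it contains no diagonal kernel. A diagonal kernel with the same determinant lies in another component. Hence $c_{\mathbf K}(n)>D_{\mathbf K}(n)$. ∎

## E Optimal Channel Doubling

*Proof of Theorem 4.* Put $\zeta=z_1^{a_1}\cdots z_d^{a_d}$. If $A$ is admissible, so is $\zeta A^*$. For $0\le\theta\le\pi/2$, the matrix
$$\begin{pmatrix}\cos\theta\,A&-\sin\theta\,\zeta I\\ \sin\theta\,I&\cos\theta\,\zeta A^*\end{pmatrix}$$
has orthonormal columns, so it lies in $\mathcal X_{\mathbf K}(2n)$. At $\theta=0$ it represents $A$. At $\theta=\pi/2$ it equals
$$\begin{pmatrix}0&-I\\I&0\end{pmatrix}\operatorname{diag}(I,\zeta I),$$
which does not depend on $A$.

In the $K\times K$ case, this endpoint is a BCOP kernel whose projectors all equal $I_n\oplus0$. The group $SO(2n)$ and the space of rank-$n$ projectors are connected, so the component contains the stated BCOP family.

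For optimality, suppose that one component with $N$ channels represents both $I_n$ and $\zeta I_n$. By orthogonality, the representatives have the forms $I_n\oplus B$ and $\zeta I_n\oplus B'$. Their determinants have the same exponent $p_k$ of $z_k$, so
$$a_kn\le p_k\le a_k(N-n).$$
Choosing $k$ with $a_k\ge1$ gives $N\ge2n$. ∎
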